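# Short Proofs of Facet Theorems for the k-Edge Connected Subgraph Polytope

Claude

*Autonomous unpublished manuscript*

Bendali, Diarrassouba, Didi Biha, Mahjoub and Mailfert introduced the odd path inequalities for the $k$-edge connected subgraph polytope. They proved that these inequalities and their sequential liftings define facets when the parts of the underlying partition are $(k+1)$-edge connected and are joined by prescribed numbers of edges. We give a short, self-contained proof for all $k\ge 2$, based on an odd cycle of cuts. Under the same hypotheses, it determines every lifting coefficient in polynomial time. We also give short proofs of their sufficient conditions, for odd $k\ge3$, for $F$-partition and $SP$-partition inequalities to define facets. The $F$-partition statement needs one exception, with $k=3$ and seven parts, where we show that it fails.

**Keywords:** $k$-edge connected graph; polytope; facet; odd path inequality; lifting; matching

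## 1. INTRODUCTION

A network that must stay connected after any $k-1$ link failures is modeled by a $k$-edge connected graph. Let $G=(V,E)$ be a graph and $k\ge2$ an integer. Call $S\subseteq E$ a *solution* if it contains at least $k$ edges of every cut of $G$, and let $k\mathrm{ECSP}(G)$ be the convex hull of the incidence vectors of the solutions. Branch-and-cut methods for finding a cheapest solution rely on facets of this polytope.

Grötschel and Monma [10] studied its dimension and basic facets. The $F$-partition inequalities are due to Mahjoub [11] for $k=2$ and to Didi Biha [5] in general. The $SP$-partition inequalities are due to Chopra [2] and to Didi Biha and Mahjoub [6]. Bendali et al. [1] gave facet conditions for both classes and introduced a third, the odd path inequalities. See also the thesis [4].

We take the main theorem of [1] to be the facet theorem for the class introduced there (Theorem 2.3), together with validity (Theorem 2.1) and lifting (Theorem 2.4). The proof in [1] is the only one known to us. It obtains validity by rounding a weighted sum of constraints, and the facet property by comparing solutions built separately for each type of edge. It then applies a general lifting lemma and bounds the coefficients from both sides over four classes of edges.

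Our proof rests on one observation. The cuts that the edges of the odd path must repair can be arranged in an *odd cycle*, with consecutive cuts sharing an edge. The rotations of a single edge set around this cycle supply every solution needed for the facet theorem. Validity is a count of endnodes, and the same count gives an explicit rule for the lifting coefficients. No result of [1] is used.

The tools are classical. Comparing tight solutions that differ in one edge is the method of [1], and of [3, 14] for set covering. Covering all positions of an odd cycle but one is the argument used for odd holes by Padberg [12], who also introduced sequential lifting, and for blossoms by Pulleyblank and Edmonds [13]. Repairing the cuts of a tree is the viewpoint of tree augmentation [8, 9]. Our contribution is to find the odd cycle in the configurations of [1].

Section 2 proves the main theorem. It also states the two other sufficient conditions proved in [1] (Theorems 2.5 and 2.8 there), whose new proofs are in the appendices. Section 3 contains concluding remarks.

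We end this section with notation. Graphs are loopless and may have parallel edges. A single node counts as $m$-edge connected for every $m$. We write $[X,Y]$ for the set of edges between $X$ and $Y$, and $\delta(X)=[X,V\setminus X]$. For a partition $\pi$ of $V$, $\delta(\pi)$ is the set of edges between different parts, and $G_\pi$ is obtained by contracting each part. We put $a(S)=\sum_{e\in S}a(e)$. A cut is *short* for $H\subseteq E$ if it contains fewer than $k$ edges of $H$.

A *root* of a valid inequality $ax\ge\alpha$ is a solution $S$ with $a(S)=\alpha$. A vector $b\in\mathbb R^E$ is *balanced* if $b(S)$ is the same for all roots $S$. We use the usual facet criterion. Suppose that a root exists, that $E$ is not a root, and that every balanced vector is a multiple of $a$. Then the roots affinely span a hyperplane that misses the solution $E$. So the polytope is full dimensional and the inequality defines a facet.

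## 2. FACETS OF kECSP(G)

We begin with two lemmas. The first lets us treat the parts of a partition as single nodes.

**Lemma 2.1.** *Suppose that every part of $\pi$ induces a $(k+1)$-edge connected graph, and let $E_0=E\setminus\delta(\pi)$. A valid inequality for $k\mathrm{ECSP}(G_\pi)$ that has a root is also valid for $k\mathrm{ECSP}(G)$. Passing from $G_\pi$ to $G$ raises the dimensions of the polytope and of the face by $|E_0|$ each.*

**Proof.** A solution of $G$ restricts to a solution of $G_\pi$. Conversely, let $S$ be a solution of $G_\pi$. A cut that splits a part has at least $k+1$ edges in $E_0$, so $S\cup E_0$ and $(S\cup E_0)-e$ are solutions of $G$ for all $e\in E_0$. Each of the two affine hulls is therefore replaced by its product with $\mathbb R^{E_0}$. ∎

In the second lemma, indices are taken modulo $n=2l+1\ge3$.

**Lemma 2.2.** *Let $ax\ge\alpha$ be valid, and let $H\subseteq E$ satisfy $a(H)=\alpha-l-1$. Suppose that the short cuts for $H$ are $K_1,\dots,K_n$, that each contains $k-1$ edges of $H$, and that $a=1$ on each $K_i\setminus H$. Let $e_1,\dots,e_n$ be distinct edges with $e_i\in (K_i\cap K_{i+1})\setminus H$, and put*
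$$H_i=H\cup\{e_{i+1},e_{i+3},\dots,e_{i+n-2}\}.$$
*Then $H_i+e$ is a root for every $e\in K_i\setminus H$, and every balanced vector is constant on $(K_1\cup\dots\cup K_n)\setminus H$.*

**Proof.** The $l$ edges added to $H$ meet every $K_j$ with $j\ne i$, so $H_i+e$ is a solution. Since $a(H_i)=\alpha-1$, validity gives $e\notin H_i$, and $H_i+e$ is a root. A balanced vector is thus constant on each $K_i\setminus H$. Consecutive sets share $e_i$, so the constants agree. ∎

We write $R_i=H_{i-1}+e_{i-1}$. This root contains $H$ and both $e_{i-1}$ and $e_i$.

### 2.1. Odd Path Inequalities

Let $\pi=(W_1,W_2,V_1,\dots,V_{2p})$, $p\ge2$, be a partition of $V$. The *hub* of $V_i$ is $W_1$ if $i\equiv0,1\pmod 4$, and $W_2$ otherwise. The sets $V_2,\dots,V_{2p-1}$ are called *inner*. In these terms, $\pi$ is an *odd path configuration* in the sense of [1] if

1. every edge of $\delta(\pi)$ joins $W_1$ to $W_2$, a set $V_i$ to its hub, or two consecutive sets $V_i,V_{i+1}$;
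2. each inner set is joined to its hub by exactly $k-1$ edges;
3. $|[W_1,W_2]|\le k-1$.

Put $n=2p-1$, $C=\bigcup_{i=1}^{n}[V_i,V_{i+1}]$ and $\Gamma=E\setminus C$. The *odd path inequality* is
$$x(C)\ge p. \tag{2.1}$$

Let $W$ be the union of $W_2$ and the sets with hub $W_2$, and define
$$K_1=\delta(W),\qquad K_i=\delta(V_i)\quad(2\le i\le n).$$
The cut $K_1$ consists of $[W_1,W_2]$ and the sets $[V_i,V_{i+1}]$ with $i$ odd. It contains both the first and the last step of the path, and so closes the path into a cycle:
$$[V_i,V_{i+1}]\subseteq K_i\cap K_{i+1}\quad(1\le i\le n),\qquad K_{n+1}=K_1. \tag{2.2}$$

A *crossing matching* is a set of $p-1$ edges that joins the $2p-2$ inner sets in pairs and contains an edge of $K_1$. Since an edge has only two ends,
$$\text{a set of fewer than $p$ edges meets every $K_i$ if and only if it is a crossing matching.} \tag{2.3}$$

**Theorem 2.1.** *For every odd path configuration, (2.1) is valid for $k\mathrm{ECSP}(G)$.*

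**Proof.** Each $K_i$ has at most $k-1$ edges in $\Gamma$, so $S\cap C$ meets every $K_i$ when $S$ is a solution. Edges of $C$ can pair the inner sets only as $V_2V_3,\ V_4V_5,\dots$, and this pairing avoids $K_1$. So $C$ contains no crossing matching, and (2.3) gives $|S\cap C|\ge p$. ∎

**Theorem 2.2.** *Suppose that an odd path configuration satisfies the following conditions:*

1. *$[V_i,V_{i+1}]\neq\emptyset$ for $i=1,\dots,2p-1$;*
2. *every part induces a $(k+1)$-edge connected graph;*
3. *$|[W_1,W_2]|=k-1$, and each of $V_1,V_{2p}$ is joined to its hub by $k$ edges.*

*Then $k\mathrm{ECSP}(G)$ is full dimensional and (2.1) defines a facet of it.*

**Proof.** By Lemma 2.1 we may assume that the parts are single nodes. Then $\Gamma$ is a spanning tree in which each edge is replaced by a *bundle* of parallel edges. The bundles at $V_1$ and $V_{2p}$ have $k$ edges, and the others have $k-1$. The cuts containing exactly one bundle are $K_1$ and $\delta(V_1),\dots,\delta(V_{2p})$. Call them *basic*. As for any spanning tree, a cut containing $t$ bundles is the symmetric difference of the corresponding $t$ basic cuts.

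Since $2(k-1)\ge k$, the short cuts for $\Gamma$ are exactly $K_1,\dots,K_n$. Choose $e_i\in[V_i,V_{i+1}]$. By (2.2), Lemma 2.2 applies with $H=\Gamma$ and $l=p-1$. So roots exist, and every balanced vector $b$ is constant on $C$.

Now let $f\in\Gamma$. It suffices to find a root $R_i$ with at least $k+1$ edges in every cut containing $f$. Then $R_i-f$ is also a root, and $b(f)=0$.

If $f$ is incident with $V_1$ or $V_{2p}$, take $R_1$. A cut containing $f$ contains the $k$ edges of its bundle, and also another bundle or one of $e_1,e_n$.

Otherwise $f\in K_i$ for some $i$, and we take $R_i$. The only basic cut containing both $e_{i-1}$ and $e_i$ (where $e_0=e_n$) is $K_i$. So a cut that contains $f$ and has $t$ bundles contains both these edges if $t=1$, and at least one of them if $t=2$. For every $t\ge1$, it therefore has at least
$$t(k-1)+(3-t)=t(k-2)+3\ge k+1$$
edges in $R_i$.

Thus $b$ is a multiple of the incidence vector of $C$. As $|C|>p$, the set $E$ is not a root, and the criterion applies. ∎

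### 2.2. Lifting Procedure for Odd Path Inequalities

Let $G'=(V,E\cup L)$ be obtained by adding an arbitrary edge set $L$. Fix any order on $E\cup L$ in which $E$ comes first. On $E$, let $a$ be the coefficient vector of (2.1). *Sequential lifting* gives each $f\in L$ in turn the coefficient $p-\gamma_f$. Here $\gamma_f$ is the minimum of $a(S-f)$ over the solutions $S$ that consist of $f$ and earlier edges.

We now regard the $K_i$ as cuts of $G'$, and keep $C$ and $\Gamma$ unchanged. For each $f\in L$ in turn, define
$$a(f)=\begin{cases}
0&\text{if $f$ lies in no $K_i$},\\
2&\text{if $f$ forms a crossing matching with earlier edges of coefficient 1},\\
1&\text{otherwise}.
\end{cases}\tag{2.4}$$

**Theorem 2.3.** *Under the hypotheses of Theorem 2.2, the numbers (2.4) are the sequential lifting coefficients, and*
$$x(C)+\sum_{f\in L}a(f)x(f)\ge p \tag{2.5}$$
*defines a facet of $k\mathrm{ECSP}(G')$.*

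**Proof.** In any solution, the edges of positive coefficient meet every $K_i$. If the solution violates (2.5), then by (2.3) these edges form a crossing matching with all coefficients 1. No such matching exists: it cannot lie in $C$, so its last edge is in $L$ and would have received coefficient 2. Hence (2.5) is valid.

A cut that splits a part is not short for $\Gamma$. So, as above, the short cuts for $\Gamma$ are the $K_i$, each lacking one edge. Form $H_i$ and $R_i$ in $G$ with $H=\Gamma$. Each $f\in L$ then lies in a root $S_f$ whose other edges are earlier:

- if $a(f)=0$, take $R_1+f$;
- if $a(f)=1$, take $H_i+f$, where $f\in K_i$;
- if $a(f)=2$, take $\Gamma$ together with the crossing matching in (2.4).

With validity, this gives $\gamma_f=p-a(f)$, which proves the first assertion by induction.

Let $b$ be balanced for (2.5). The roots of (2.1) are roots of (2.5), so Theorem 2.2 gives $b=\rho a$ on $E$ for some $\rho$. Then $b-\rho a$ has value 0 on $R_1$, and hence on every root. Applying this to the sets $S_f$ in order gives $b=\rho a$ on $L$. Since $E\cup L$ is not a root, the criterion applies. ∎

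The coefficients listed in [1, Theorem 2.4] can be read off (2.4). An edge that does not join two different inner sets belongs to no crossing matching. Its coefficient is 1 if it leaves an inner set or lies in $\delta(W)$, and 0 otherwise.

An edge joining inner sets $V_i,V_j$, $i<j$, has coefficient 1 or 2. The coefficient is 2 when $i$ is even, $j$ is odd and $j>i+1$. Indeed, the other inner sets then form three intervals of even length, which can be paired along $C$, and this pairing uses $e_{i+1}\in K_1$.

When $j=i+1$ the coefficient is 1, since otherwise replacing the edge by $e_i$ would give a crossing matching with all coefficients 1. The list in [1] has no separate entry for these last edges, which must be counted there as part of $C$.

### 2.3. F-Partition Inequalities

The next statement is [1, Theorem 2.5] with one exception added. Indices are modulo $n$.

**Theorem 2.4.** *Let $k\ge3$ be odd and $n=2l+1\ge k$. Let $\pi=(W,V_1,\dots,V_n,U_1,\dots,U_n)$ be a partition whose parts induce $(k+1)$-edge connected graphs. Suppose that, for every $i$,*

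1. *$[W,V_i]$ contains a set $F_i$ of $k-2$ edges;*
2. *$|[U_i,U_{i+1}]|\ge (k-1)/2$;*
3. *$[V_i,V_{i+1}]$, $[V_i,U_i]$ and $[V_i,U_{i-1}]$ are nonempty.*

*Put $F=\bigcup_iF_i$. Then*
$$x(\delta(\pi)\setminus F)\ge \frac{n(k+2)+1}{2} \tag{2.6}$$
*is valid for $k\mathrm{ECSP}(G)$. It defines a facet if and only if $n\ge5$ or $\delta(W)=F$.*

**Proof.** See Appendix A. ∎

The exception, $k=n=3$ with $\delta(W)\ne F$, is allowed by the hypotheses in [1]. The complete graph on seven nodes is thus a counterexample to the statement as printed there.

### 2.4. SP-Partition Inequalities

**Theorem 2.5.** *Let $k=2h-1\ge3$. Let $\pi=(V_1,\dots,V_p)$, $p\ge2$, be a partition whose parts induce $(k+1)$-edge connected graphs, with $G_\pi$ outerplanar. Suppose that there are pairwise disjoint sets $T_i\subseteq[V_i,V_{i+1}]$ of $h$ edges each, for $i=1,\dots,p$ (modulo $p$). Then*
$$x(\delta(\pi))\ge hp-1 \tag{2.7}$$
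*defines a facet of $k\mathrm{ECSP}(G)$.*

**Proof.** See Appendix B. ∎

This is [1, Theorem 2.8]. Disjointness is automatic for $p\ge3$. For $p=2$ it means $|\delta(\pi)|\ge k+1$, which is implicit in the proof in [1]. Without it, no solution satisfies (2.7) strictly.

## 3. CONCLUDING REMARKS

In [1], some lifting coefficients are only shown to lie between 1 and 2. Computing them is regarded there as hard, and the algorithm uses the value 2. Under the hypotheses of Theorem 2.2, rule (2.4) finds each of them by one matching computation. Suppose that $f$ joins two inner sets. On the other inner sets, use the earlier edges of coefficient 1 to find a perfect matching $M$ with as many edges in $K_1$ as possible. Then $a(f)=2$ exactly when $M$ exists and $M+f$ meets $K_1$. This takes polynomial time by Edmonds' algorithm for maximum weight perfect matching [7].

We have not tested whether exact coefficients improve the branch-and-cut algorithm. Nor have we treated the necessary conditions in [1], or its Theorem 2.6 for even $k$, which is stated there without proof.

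## APPENDIX A. PROOF OF THEOREM 2.4

Write (2.6) as $ax\ge\alpha$. As in [5, 11], adding the cut constraints of the $2n$ parts other than $W$ gives $2ax\ge 2nk-|F|=n(k+2)$. This number is odd, so (2.6) is valid.

By Lemma 2.1, assume that the parts are single nodes $w,v_i,u_i$. Choose edges $e_i=v_iv_{i+1}$, $f_i=v_iu_i$ and $f_i'=v_iu_{i-1}$. Let $T$ consist of $(k-1)/2$ edges from each $[u_i,u_{i+1}]$. A cut that meets $T$ contains at least $k-1$ of its edges. Let $b$ be balanced.

*Edges at $v_i$.* Put $H=F\cup T\cup\{f_1,\dots,f_n\}$, so that $a(H)=n(k+1)/2=\alpha-l-1$. A cut meeting $T$ is not short for $H$, because $H\setminus T$ is connected and spanning. A cut separating $w$ from all the $u_i$ is not short, because it meets each of the $n\ge k$ paths $wv_iu_i$. Every other cut is $\delta(Y)$ with $Y\subseteq\{v_1,\dots,v_n\}$, and has $(k-1)|Y|$ edges in $H$.

So Lemma 2.2 applies with $K_i=\delta(v_i)$, and $b$ has a constant value $\rho$ on $\bigcup_i\delta(v_i)\setminus H$. The same argument with the $f_i'$ in place of the $f_i$ gives $b(f_i)=b(e_i)=\rho$.

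*Edges at $u_i$.* Consider the root $S=H_i+f_i'$ and any $g\in T\cap[u_{i-1},u_i]$. In $S\setminus T$, each $v_j$ with $j\ne i$ lies on a triangle through $w$, and $wv_{i-1}u_{i-1}v_iw$ is a cycle. So $S\setminus T$ is a 2-edge connected graph with pendant nodes $u_j$, $j\ne i-1$, attached. Every cut containing $g$, except $\delta(u_i)$, thus has at least $(k-1)+2$ edges in $S$.

It follows that $S-g+e$ is a root, and $b(e)=b(g)$, for every $e\in\delta(u_i)\setminus S$. One such edge is $f'_{i+1}$, so this common value is $\rho$, and $E$ is not a root. As $i$ and $g$ were arbitrary, $b=\rho$ on $E\setminus F$.

*Edges of $F$, when $n\ge5$.* The root $R_i$ contains $k+1$ edge-disjoint paths from $v_i$ to $w$. These are the $k-2$ edges of $F_i$ and
$$v_iv_{i-1}w,\qquad v_iv_{i+1}w,\qquad v_iu_iu_{i+1}u_{i+2}v_{i+2}w.$$
So $R_i-f$ is a root for each $f\in F_i$, and $b(f)=0$. Hence $b=\rho a$, and (2.6) defines a facet.

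*The case $n=3$.* Here $k=|F|=3$ and $\alpha=8$. If $\delta(w)=F$, every solution contains $F$. After these three constant coordinates are dropped, the criterion applies, since $b=\rho$ on $E\setminus F$.

If $\delta(w)\neq F$, then $G$ is 4-edge connected, since $w$ has degree at least 4 and the other six nodes span an octahedron. So $x(F)=3$ defines a proper face, which contains the incidence vector of $E$. Every solution has at least $\lceil 21/2\rceil=11$ edges, so every root contains $F$. As $E$ is not a root, the face of (2.6) lies strictly inside that proper face and is not a facet. ∎

## APPENDIX B. PROOF OF THEOREM 2.5

By Lemma 2.1, assume that the parts are single nodes $v_1,\dots,v_p$. Validity is known [2, 6], and we recall the standard induction. For $p=2$, a solution has at least $k=2h-1$ edges. For $p>2$, a solution is outerplanar and so has a node with at most two neighbors. That node is joined to one of them by at least $h$ edges. Contracting this pair preserves outerplanarity and $k$-edge connectivity, and removes one node and at least $h$ edges.

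Let $T=\bigcup_iT_i$, and take $g\in T_{i-1}$ and $g'\in T_i$. Every cut contains a positive even number of the sets $T_j$, and $2h=k+1$. So a cut is short for $T-g-g'$ only if it contains $T_{i-1}$, $T_i$ and no other $T_j$. That cut is $\delta(v_i)$, and it lacks one edge.

Hence $T-g-g'+e$ is a root for every $e\in\{g,g'\}\cup(\delta(v_i)\setminus T)$. Varying $g$ and $g'$ shows that a balanced vector is constant on each $\delta(v_i)$, and therefore on $E$. Finally, $E$ is not a root, since $|E|\ge hp$. ∎
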